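# The optimal exponent of quick joint density estimation for massive mixed data sets, assuming one-way functions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A massive data set is often summarized by one joint density estimate, from which marginal and conditional distributions are then read. We ask how accurate these can be when the estimate must be a probability distribution that can be sampled in polynomial time. Consider the $N$ marginals formed by $q$ continuous and $r$ binary variables. Suppose that each has $s\ge2$ bounded derivatives and that $N$ is at most polynomial in the sample size $n$. We show that reweighting a binned kernel estimator by linear programming gives all of them an $L_1$ error of order
$$n^{-s/(2s+q)}+\min\{(\sqrt N\log n/n)^{2/(q+2)},\ n^{-2/(q+4)}\}.$$
Now suppose that one-way functions exist, that the derivative bound is a large enough constant, that $r\ge2$, and that there are $n^\alpha$ binary and $n^{o(1)}$ continuous variables. Then, for every $\alpha>0$, no polynomial-time joint estimator has a better worst-case exponent. Without a time limit, the second term is absent. For $n^\alpha$ purely continuous variables and $q\geq 2$, we obtain upper and lower exponents that agree for large $\alpha$ and in the limit $\alpha\to0$.

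KEY WORDS: binning; computational lower bound; conditional density estimation; marginal density estimation; minimax rate; reweighting

## 1. INTRODUCTION

Nobody inspects a density in hundreds of variables directly. An analyst plots two or three measurements, such as income and expenditure, within a segment defined by a few attributes, and then moves to another plot. If all the plots come from one joint distribution, they cannot contradict one another, and complete records can be simulated.

Cheng, Chu and Lin [1] proposed such a procedure for massive data sets. They bin the data, smooth the bins with a non-negative product kernel, and derive all marginal densities, conditional densities and conditional quantiles from the result. Their $q$-variate marginals have bias of order $h^2$ and variance of order $(nh^q)^{-1}$, so the best bandwidth gives an error of order $n^{-2/(q+4)}$. A marginal with $s$ derivatives, estimated on its own, allows the error $n^{-s/(2s+q)}$. Separate estimates, however, need not be the marginals of any distribution.

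This paper determines how much of the difference a quick joint estimator can recover. We give an estimator whose excess error is at most of order $(\sqrt N\log n/n)^{2/(q+2)}$ for $N$ marginals. For data with few measurements and many attributes, and marginals containing at least two attributes, we prove under a standard cryptographic assumption that it has the optimal exponent at every polynomial growth rate of $N$. There are up to three regimes. In the first, a quick joint estimate costs nothing in the exponent. In the second, the optimal exponent depends on $N$ and not on $s$. In the third, ordinary kernel smoothing already has the optimal exponent.

Section 2 defines the problem and the estimator, and Section 3 derives its marginal and conditional versions. The theorems are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. QUICK JOINT DENSITY ESTIMATION

The records $(X_i,B_i)$, $i=1,\ldots,n$, are independent with law $P$ on $[0,1]^p\times\{0,1\}^d$. The $p$ continuous variables are called *measurements* and the $d$ binary ones *attributes*. Fix integers $q\ge1$ and $r\ge0$. Let $v$ range over the
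$$N=\binom pq\binom dr$$
sets of $q$ measurements and $r$ attributes. Write $f_v(x,b)$ for the corresponding marginal density with respect to Lebesgue measure times counting measure.

Fix an integer $s\ge2$ and a constant $L$. Let $\mathcal P$ be the class of laws for which every $f_v$ has continuous partial derivatives in $x$ of orders $0,\ldots,s$, all bounded by $L$. Nothing is assumed about larger marginals.

A *joint estimator* $\hat P$ is a probability measure on the record space, depending on the sample and possibly on auxiliary randomness. Its risk is
$$\mathcal R(\hat P)=\sup_{P\in\mathcal P}\max_v E\|\hat f_v-f_v\|_1 ,$$
where $\hat f_v$ is its marginal on $v$. If that marginal has no density, the norm is the total variation norm.

The estimator is *quick* if it can be sampled in polynomial time. Precisely, a randomized circuit of size polynomial in $n$ reads the leading binary digits of the sample and outputs a record. For each $P\in\mathcal P$, this record can be coupled with a draw from $\hat P$ so that, with probability at least $1-1/n$, no coordinate differs by more than $1/n$.

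Throughout, $C$ and $c$ denote positive constants that do not depend on $n$ or $P$.

### 2.1. The separate estimators

Divide $[0,1]^q$ into $m^q$ equal cubes, with $m=\lceil n^{1/(2s+q)}\rceil$. Let $\tilde f_v$ be the orthogonal series estimator on the space of functions that are, for each $b$ and on each cube, polynomials of degree less than $s$.

Its bias is $O(m^{-s})$ and its integrated variance is $O(m^q/n)$. Replacing one record changes it by $O(1/n)$ in $L_1$. The bounded differences inequality therefore gives, whenever $\log N=O(\log n)$,
$$E\max_v\|\tilde f_v-f_v\|_1\le C\{m^{-s}+\sqrt{m^q/n}+\sqrt{\log N/n}\}\le Cn^{-s/(2s+q)}.\tag{1}$$

For large $L$, no estimator has a smaller order, even for one marginal. This classical fact follows from Assouad's lemma [2], applied to the uniform density perturbed on each cube by a mean-zero bump of height $\pm cm^{-s}$.

With unlimited computation, a joint estimator also attains (1). Choose a member of $\mathcal P$ whose marginals minimize $\max_v\|\hat f_v-\tilde f_v\|_1$ to within $1/n$, and apply the triangle inequality.

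### 2.2. The reweighted binned estimator

Put
$$\Delta_n=\min\{(\sqrt N\log n/n)^{2/(q+2)},\ n^{-2/(q+4)}\},\qquad h=1/\lceil\Delta_n^{-1/2}\rceil .$$
For $t\in\{0,h,\ldots,1\}$, let $\phi_t(x)=(1-|x-t|/h)_+$ on $[0,1]$, and let $\psi_t=\phi_t/\int_0^1\phi_t$. For a vector $t$, take products over its coordinates. Define the binning and smoothing operators by
$$(\mathsf Bf)(t,b)=\int\phi_t(x)f(x,b)\,dx,\qquad(\mathsf S\pi)(x,b)=\sum_t\pi(t,b)\psi_t(x).$$
Since $\sum_t\phi_t=1$, neither operator increases the $L_1$ norm. The estimator is built in three stages.

1. *Binning.* Round each $X_{ij}$ independently to a grid point $X^*_{ij}$, choosing $t$ with probability $\phi_t(X_{ij})$.
2. *Reweighting.* For a probability vector $w=(w_1,\ldots,w_n)$, let $\pi_v(w)$ be the weighted frequency table of the binned records on $v$. Let $\hat w$ minimize
$$\max_v\|\pi_v(w)-\mathsf B\tilde f_v\|_1 .\tag{2}$$
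3. *Smoothing.* Let $\hat P_{\rm RW}$ have density
$$\hat f_{\rm RW}(x,b)=\sum_{i=1}^n\hat w_i\,1\{B_i=b\}\prod_{j=1}^p\psi_{X^*_{ij}}(x_j).$$

Each table has $K=2^r(1+1/h)^q$ cells. Thus (2) is a linear programme with $O(n+NK)$ variables and constraints, and the full $p$-dimensional grid is never formed. To draw a record, choose $i$ with probability $\hat w_i$ and perturb its binned measurements independently.

Several ingredients have been used before. Linear binning is analysed by Hall and Wand [3], and weights that match given totals are standard in survey calibration [4]. The closest estimator is that of Doosti and Hall [5], who tilt a non-negative kernel estimator towards a more accurate signed estimator of one density. Boedihardjo *et al.* [6] reweight randomly drawn points to match many linear statistics. Hayakawa *et al.* [7] study when a given vector lies in the convex hull of a sample. Here the target may lie outside that hull, and Lemma 5.1 bounds its distance from the hull by a quantity of order $\sqrt N K\log n/n$.

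## 3. MARGINAL AND CONDITIONAL ESTIMATORS

The marginal of $\hat f_{\rm RW}$ on $v$ is $\hat f_v=\mathsf S\pi_v(\hat w)$, so each plot needs only one table. Smaller marginals are obtained by summation, which cannot increase the $L_1$ error.

Split the variables in $v$ into a conditioning part $x$ and a response $y$. Let $\hat f(y|x)=\hat f_v(x,y)/\hat f(x)$, and take it to be uniform when the denominator is zero. From
$$f(x)\{\hat f(y|x)-f(y|x)\}=\hat f_v(x,y)-f_v(x,y)+\{f(x)-\hat f(x)\}\hat f(y|x)$$
we obtain
$$\int f(x)\,\|\hat f(\cdot|x)-f(\cdot|x)\|_1\,dx\le2\|\hat f_v-f_v\|_1 .\tag{3}$$

If $y$ is one measurement, let $\hat\zeta_\tau(x)$ be a $\tau$th quantile of $\hat f(\cdot|x)$, and let $F(\cdot|x)$ be the true conditional distribution function. Two distribution functions differ by at most half the $L_1$ distance between their densities. Hence
$$\int f(x)\sup_{0<\tau<1}|F(\hat\zeta_\tau(x)|x)-\tau|\,dx\le\|\hat f_v-f_v\|_1 .\tag{4}$$
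The upper bounds below therefore apply to conditional densities and quantiles in the senses (3) and (4).

## 4. ASYMPTOTIC PROPERTIES

We use the following assumptions. The last two are needed only for the lower bounds.

(A1) $P\in\mathcal P$, with $q$, $r$, $s$ and $L$ fixed.

(A2) $p\ge q$ and $d\ge r$ grow at most polynomially in $n$.

(A3) $L$ exceeds a constant depending only on $q$, $r$ and $s$.

(A4) There is a one-way function, that is, a polynomial-time function which no polynomial-size circuit family inverts with non-negligible probability.

**Theorem 4.1.** *Under (A1) and (A2), $\hat P_{\rm RW}$ is quick, and uniformly over $\mathcal P$,*
$$E\max_v\|\hat f_v-f_v\|_1\le2E\max_v\|\tilde f_v-f_v\|_1+C\Delta_n\le C\{n^{-s/(2s+q)}+\Delta_n\}.$$
*The first inequality holds whatever separate estimators $\tilde f_v$ are used in (2).*

When $N=n^{u+o(1)}$, this bound is $n^{-\nu(u)+o(1)}$, where
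$$\nu(u)=\min\left\{\frac{s}{2s+q},\ \max\left(\frac{2-u}{q+2},\ \frac2{q+4}\right)\right\}.$$
The main result is that this exponent cannot be improved.

**Theorem 4.2.** *Assume (A1)–(A4). Let $r\ge2$, $p=n^{o(1)}$ and $d=\lceil n^\alpha\rceil$ with $\alpha>0$. For every $\gamma>0$, every quick joint estimator $\hat P$ and all sufficiently large $n$,*
$$\mathcal R(\hat P)\ge n^{-\nu(r\alpha)-\gamma},\qquad\mathcal R(\hat P_{\rm RW})\le n^{-\nu(r\alpha)+\gamma}.$$

The same phenomenon occurs without any discrete variables.

**Theorem 4.3.** *Assume (A1)–(A4). Let $d=r=0$, $q\ge2$ and $p=\lceil n^\alpha\rceil$ with $\alpha>0$. For every $\gamma>0$, every quick joint estimator $\hat P$ and all sufficiently large $n$,*
$$\mathcal R(\hat P)\ge n^{-\nu((q-1)\alpha)-\gamma},\qquad\mathcal R(\hat P_{\rm RW})\le n^{-\nu(q\alpha)+\gamma}.$$
*Both exponents equal $2/(q+4)$ if $(q-1)\alpha\ge4/(q+4)$. Both tend to $\min\{s/(2s+q),\,2/(q+2)\}$ as $\alpha\to0$.*

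*Remark 4.1.* Let $s>2$ and put
$$u_0=\frac{4-(s-2)(q-2)}{2s+q}.$$
Theorem 4.2 gives the following regimes.

- If $r\alpha\le u_0$, one quick joint estimate has the same exponent as the separate estimates.
- If $u_0<r\alpha<4/(q+4)$, the optimal exponent is $(2-r\alpha)/(q+2)$. It lies strictly between that of ordinary kernel smoothing and that of unlimited computation.
- If $r\alpha\ge4/(q+4)$, the exponent $2/(q+4)$ of ordinary kernel smoothing is optimal.

For example, take $q=r=2$ and $s=4$. The optimal exponent is $2/5$ for $\alpha\le1/5$, then $(1-\alpha)/2$ up to $\alpha=1/3$, and $1/3$ thereafter.

If $(s-2)(q-2)\ge4$, the first regime is empty. In both theorems, quickness then costs a power of $n$ however small $\alpha$ is.

*Remark 4.2.* Placing digital signatures in the data forces an efficient generator to copy records. This idea is due to Dwork *et al.* [8], and Ullman and Vadhan [9] showed that two-way marginals can enforce it. Both papers concern privacy. Risteski and Vuong [10] use signatures to show that learning to sample from an Ising model can be hard. Lemma 5.3 adapts this technique.

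Those papers treat discrete data and do not give convergence rates under smoothness. Copying alone does not give the present rates, because an estimator may reweight the copied records and move their measurements. The main additional step is to immobilize a rare subpopulation at a fine scale while keeping all $N$ marginals smooth (Lemmas 5.2 and 5.4).

## 5. PROOFS

We write $PT$ for the mean of a function $T$ at a fresh observation, with the sample held fixed.

### 5.1. The upper bound

**Lemma 5.1.** *Let $Y_1,\ldots,Y_n$, $n\ge3$, be independent with an arbitrary common law. Consider $N$ partitions of the sample space, each with $K$ cells. Let $\pi_v$ be the true cell probabilities of partition $v$, and let $\pi_v(w)$ be its weighted frequencies. With $w$ ranging over probability vectors, put*
$$\Gamma=\min_w\max_v\|\pi_v(w)-\pi_v\|_1,\qquad\Lambda=K+\log N .$$
*Then, for an absolute constant $C$,*
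$$E\Gamma\le C\min\{\sqrt{\Lambda/n},\ \Lambda\sqrt N\log n/n\}.$$

*Proof.* With equal weights, each table has expected error at most $\sqrt{K/n}$. The bounded differences inequality then gives the first bound.

For the second, let $\mathcal H$ consist of the $\pm1$-valued functions that are constant on the cells of some partition. Then $\log|\mathcal H|\le\Lambda$. By the minimax theorem,
$$\Gamma=\max_{T\in\operatorname{conv}\mathcal H}(PT-T^*),\qquad T^*=\max_iT(Y_i).$$
Also
$$PT-T^*\le\int_0^2P(T>T^*+x)\,dx.\tag{5}$$
We bound the integrand in two ways.

First, the functions $T-T^*$ lie in a fixed linear space of dimension at most $NK$. Their positivity sets therefore belong to a class of VC dimension at most $NK$. The $\varepsilon$-net theorem [11] states that, with probability at least $1-1/n$, every member of a class of VC dimension $V\ge1$ that contains no observation has probability at most $CV\log n/n$. On this event,
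$$P(T>T^*)\le CNK\log n/n\quad\text{for all }T.\tag{6}$$

Second, we use the sparsification argument behind margin bounds for boosting [12, 13]. For $J\le n$, the averages of $J$ members of $\mathcal H$ have at most $(J+2)e^{J\Lambda}$ upper level sets in all. A set of probability $\theta$ misses the sample with probability at most $e^{-n\theta}$. So, with probability at least $1-1/n$, for every $J\le n$, each such level set that misses the sample has probability at most $(J\Lambda+4\log n)/n$.

Fix a sample with this property, a function $T$, and $x\in(0,2]$. Put $J=\lceil16x^{-2}\log n\rceil$ and suppose that $J\le n$. Let $T'$ be the average of $J$ independent draws from the convex combination defining $T$. At each point, Hoeffding's inequality bounds each of the probabilities of $T'-T\ge x/2$ and $T-T'\ge x/2$ by $n^{-2}$. By a union bound and Markov's inequality, some realization satisfies
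$$\max_iT'(Y_i)\le T^*+x/2,\qquad P(T-T'\ge x/2)\le1/n .$$
The level set $\{T'>T^*+x/2\}$ misses the sample. Therefore
$$P(T>T^*+x)\le\frac{J\Lambda+4\log n+1}{n}\le\frac{C\Lambda\log n}{nx^2}.\tag{7}$$
If $J>n$, (7) is trivial.

Combining (5)–(7), with probability at least $1-2/n$,
$$\Gamma\le\frac{C\Lambda\log n}{n}\int_0^2\min(N,x^{-2})\,dx\le\frac{2C\Lambda\sqrt N\log n}{n}.$$
Since $\Gamma\le2$ always, the lemma follows. ∎

*Proof of Theorem 4.1.* The binned records are independent, with cell probabilities $\mathsf Bf_v$. Let $\varepsilon=\max_v\|\tilde f_v-f_v\|_1$. The minimum of (2) is at most $\Gamma+\varepsilon$, so $\|\pi_v(\hat w)-\mathsf Bf_v\|_1\le\Gamma+2\varepsilon$. Hence
$$\|\hat f_v-f_v\|_1\le\Gamma+2\varepsilon+\|\mathsf{SB}f_v-f_v\|_1 .$$

For each $b$, we have $\mathsf{SB}f_v=\sum_t\phi_t\int\psi_tf_v$. At an interior grid point, symmetry gives $\int\psi_tf_v=f_v(t)+O(h^2)$. At a boundary point the error is $O(h)$, and the functions $\phi_t$ at boundary points have total integral $O(h)$. Multilinear interpolation has error $O(h^2)$. Thus $\|\mathsf{SB}f_v-f_v\|_1\le Ch^2\le C\Delta_n$.

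By (A2), $\Lambda\le Ch^{-q}\le C\Delta_n^{-q/2}$. Whichever term defines $\Delta_n$, the corresponding bound in Lemma 5.1 gives $E\Gamma\le C\Delta_n$. Together with (1), this proves both inequalities.

The linear programme has polynomial size. Working with $n$ binary digits leaves the binned records unchanged and alters the tables $\mathsf B\tilde f_v$ by exponentially small amounts, except with exponentially small probability. So the estimator, computed to this precision, is quick and satisfies the same bounds. ∎

### 5.2. A difficult family of distributions

This construction serves both lower bounds. Put $\rho=r$ for Theorem 4.2 and $\rho=q-1$ for Theorem 4.3. Fix
$$0<\beta<\min\{\rho\alpha,\,4/(q+4)\},\qquad0<\eta<1/9,\qquad\beta/\rho+3\eta<\alpha .$$
Choose powers of two $k$ and $M$ with
$$k\asymp n^{(1-\beta/2)/(q+2)},\qquad M\asymp k^2n^{-\beta/2},$$
and set
$$D=\lceil n^{\beta/\rho+\eta}\rceil,\qquad\mu=n/(Mk^q),\qquad\delta=n^{-3\eta}k^{-2}.$$
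The bound $\beta<4/(q+4)$ makes $M\to\infty$. Moreover,
$$\mu\asymp n^\beta,\qquad\mu/D^\rho=O(n^{-\eta}),\qquad M\sqrt\mu\,\delta\asymp n^{-3\eta},\qquad1/n=o(\delta).\tag{8}$$

We will show that no quick estimator satisfies
$$\mathcal R(\hat P)\le n^{-\eta}\delta\asymp n^{-(2-\beta)/(q+2)-4\eta}\tag{9}$$
for arbitrarily large $n$. Letting $\beta$ approach its upper limit and $\eta$ approach zero, and adding the classical lower bound of Section 2.1, then gives both lower bounds. The upper bounds in Theorems 4.2 and 4.3 follow from Theorem 4.1.

**The fields.** Let $\omega$ be the density of the average of $s+2$ independent uniform variables on $[0,1]$. It belongs to $C^s(\mathbb R)$ and is supported on $[0,1]$. Let $Z$ have independent coordinates with density $\omega$. There are $q$ coordinates for Theorem 4.2 and $qD$ for Theorem 4.3.

Let $t(z)\in\{1,\ldots,k\}$ index the dyadic interval of length $1/k$ containing $z$. Let $G_l(z)=\pm1$, $l\le\log_2k$, be the binary digits that determine this interval.

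A record also contains the following discrete variables, called *fields*. All random choices are independent unless stated otherwise.

(F1) A *rare* indicator $R\in\{0,1\}$, with $\Pr(R=1)=1/M$.

(F2) For each $Z_j$, draw $U_{j1},\ldots,U_{j\rho}$ from $\omega$, and put
$$U_{j0}=(Z_j+U_{j1}+\cdots+U_{j\rho})/(\rho+1).$$
The truncations $\bar U_{j0},\ldots,\bar U_{j\rho}$ to $\lceil3\log_2n\rceil$ binary digits are $\rho+1$ fields, called *shares*.

(F3) For each $Z_j$ and each $l\le\log_2k$, form a *cycle* of $\rho+1$ fields as follows. Draw fair signs $\epsilon_1,\ldots,\epsilon_{\rho-1}$, and put $\sigma=G_l(Z_j)\epsilon_1\cdots\epsilon_{\rho-1}$. Let $W=M-1$ if $R=1$, and let $W$ be uniform on $\{0,\ldots,M-2\}$ if $R=0$. With addition modulo $M$, put
$$(A,A')=\begin{cases}(W,\,W+1),&\sigma=1,\\(W+1,\,W),&\sigma=-1.\end{cases}$$
The fields are $\epsilon_1,\ldots,\epsilon_{\rho-1}$, $A$ and $A'$. The last two are written in binary as integers in $\{0,\ldots,M-1\}$. Since $A-A'=\sigma(MR-1)$,
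$$\epsilon_1\cdots\epsilon_{\rho-1}(A-A')/M=G_l(Z_j)(R-1/M).\tag{10}$$

(F4) For Theorem 4.2 only, there are fields $V_{gj}$ for $g\le r$ and $j\le D$. Each is $R$ times an independent fair sign, and is stored as the difference of two bits.

Identity (10) is the purpose of the construction. The rare records carry a strong signal about the digits of $Z$. The common records carry a weak signal of the opposite sign, which cancels it exactly.

**Lemma 5.2.** *Let $\chi$ be a $[0,1]$-valued function of at most $\rho$ of the fields (F1)–(F4). Then $z\mapsto E(\chi\mid Z=z)$ has continuous partial derivatives up to order $s$, bounded by a constant depending only on $\rho$ and $s$.*

*Proof.* We first show that the chosen fields other than shares are jointly independent of $Z$.

Suppose that they include all $\rho-1$ signs of one cycle and one of its fields $A,A'$. Then nothing else is chosen. Without conditioning on $R$, the variable $W$ is uniform on $\{0,\ldots,M-1\}$ and independent of $Z$ and the signs. So $A$ is uniform given $Z$ and the signs, and so is $A'$.

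In every other case, each cycle from which $A$ or $A'$ is chosen has a sign that is not chosen. The orientations $\sigma$ of these cycles are then independent fair signs. They are independent of $Z$, $R$, the variables $W$ and $V$, and the chosen signs. Independence of $Z$ follows again.

Given $Z$, the shares are independent of the other fields and independent across $j$. For each $j$, some share is not chosen. If $\bar U_{j0}$ is not chosen, the others do not depend on $z_j$. If $\bar U_{ja}$ is not chosen for some $a\ge1$, the other shares have, before truncation, the conditional density
$$(\rho+1)\,\omega\Big((\rho+1)u_0-z_j-\sum_{b\ne0,a}u_b\Big)\prod_{b\ne0,a}\omega(u_b).$$
Its first $s$ derivatives in $z_j$ are continuous and bounded on $[0,1]^\rho$. At most $\rho$ indices $j$ are involved. Differentiating under the integral finishes the proof. ∎

**The signatures.** Under (A4) there is a stateless digital signature scheme with the following properties [14; 15, Section 6.4]. For security parameter $\lambda$, key generation, signing and deterministic verification take time polynomial in $\lambda$. Genuine signatures always verify. No polynomial-size adversary, given the public key and signatures of messages of its choice, produces a valid signature of a new message except with probability $\lambda^{-\omega_0(\lambda)}$, where $\omega_0(\lambda)\to\infty$.

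Take $\lambda$ to be a small enough power of $n$ that verification has a NAND circuit with at most $n^\eta$ wires. Draw one key pair for the whole distribution. Give each record an independent uniform *tag* of $\lceil3\log_2n\rceil$ bits. For each field separately, sign the message consisting of the tag, the name of the field and its value.

The record stores the tag, the fields, the signatures and the values of all wires in the verification circuits. For a gate with inputs $b_1,b_2$ and output $b_3$, it also stores the bit $b_4=b_1+b_2+2b_3-2$. For arbitrary bits, the equation
$$b_1+b_2+2b_3-2-b_4=0\tag{11}$$
forces $b_3$ to be the NAND of $b_1$ and $b_2$.

There are $O(Dn^\eta\log n)=o(n^\alpha)$ stored bits. Given the keys, each depends only on the tag, one field and the coins used to sign that field.

For Theorem 4.2, use these bits as the attributes and pad them with zeros. Use $Z$ as the first $q$ measurements and make the others independent uniform variables. Any $r$ attributes involve at most $r$ fields. By Lemma 5.2 and (A3), the law belongs to $\mathcal P$ for every key pair. The encoding for Theorem 4.3 is given in Section 5.5.

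### 5.3. What an accurate quick estimator must do

Assume (9). Draw a record from $\hat P$, and let $Z'$ be its value of $Z$. Write $F_i$ for the fields of observed record $i$. Probabilities below include the choice of keys.

A *test of size $a$* is a function $T=\sum_lT_l$ of $Z$ and the fields. Each $T_l$ involves only the coordinates of one fixed marginal $v$, and $|T_l|\le a_l$ for non-random numbers with $\sum_la_l\le a$. The functions $T_l$ may depend on the sample.

**Lemma 5.3.** *There is a random index $I\in\{1,\ldots,n\}$ such that every test of size $a$ satisfies*
$$|E\{T(Z',F_I)-PT\}|\le Ca\delta .\tag{12}$$

*Proof.* Let $I$ be the first observed record with the same tag as the drawn record, or $I=1$ if there is none. The observed tags are distinct except with probability $1/n$.

Fix a field. The square of the left side of (11) is a sum of a bounded number of bounded functions of two bits. It vanishes under $P$ and is at least one when (11) fails. By (9), the drawn record violates a given gate with probability at most $Cn^{-\eta}\delta$. The same bound applies to the event that the circuit's output bit is zero. Summing over the circuit, the drawn record carries a valid signature for this field except with probability $C\delta$.

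An adversary with a signing oracle can generate the sample, run the sampler, and return the message and signature found in this field. All the continuous variables are rational linear combinations of uniform variables, so the required digits can be generated in polynomial time with error probability $1/n$. By unforgeability, the probability that the drawn record has a valid signature on a message absent from the sample is $O(1/n)$.

A message from the sample contains the tag and the field value of one observed record. Hence each field of the drawn record equals the corresponding field of record $I$, except with probability $C\delta$.

By (9), the mean of $T$ at the drawn record is within $a\delta$ of $E(PT)$. Each $T_l$ involves a bounded number of fields. Replacing them by those of record $I$ changes its mean by at most $Ca_l\delta$. ∎

The next lemma says that even the rare records stay in their own intervals.

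**Lemma 5.4.** *Uniformly in $j$,*
$$\Pr(R_I=1)=\frac{1+o(1)}M,\qquad\Pr\{R_I=1,\ t(Z'_j)\ne t(Z_{Ij})\}=o(1/M).$$

*Proof.* The first statement is (12) for the test $R$, because $M\delta\to0$.

The function $T_0=Z_j-(\rho+1)\bar U_{j0}+\sum_{a\ge1}\bar U_{ja}$ is $O(n^{-3})$ on every genuine record. It is linear in $Z_j$ and the stored digits, and its coefficients have bounded absolute sum. So $T_0^2$ is a test of bounded size. Since $T_0(Z',F_I)=Z'_j-Z_{Ij}+O(n^{-3})$, (12) gives
$$E(Z'_j-Z_{Ij})^2\le C\delta .$$

Put $x=n^{-\eta}/k$. If $t(Z'_j)\ne t(Z_{Ij})$, then either $|Z'_j-Z_{Ij}|>x$, or $Z'_j$ is within $x$ of a multiple of $1/k$. The first event has probability at most $C\delta/x^2$. The second has probability at most $Ckx+C\delta$, by (12). Thus
$$\Pr\{t(Z'_j)\ne t(Z_{Ij})\}\le Cn^{-\eta}.\tag{13}$$

This bound can far exceed $1/M$, so it does not yet control the rare records. For the cycle $(j,l)$, consider
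$$T=R-1/M-G_l(Z_j)\,\epsilon_1\cdots\epsilon_{\rho-1}(A-A')/M .$$
Expand $A$ and $A'$ in binary. Each term then involves at most $Z_j$ and $\rho$ bits, and $T$ is a test of size 3. By (10), it vanishes under $P$, and
$$T(Z',F_I)=2(R_I-1/M)\,1\{G_l(Z'_j)\ne G_l(Z_{Ij})\}.$$
Now (12), (13) and (8) give
$$\Pr\{R_I=1,\ G_l(Z'_j)\ne G_l(Z_{Ij})\}\le\frac{Cn^{-\eta}}M+C\delta\le\frac{Cn^{-\eta}}M .$$
Sum over the $\log_2k$ digits. ∎

### 5.4. Proof of Theorem 4.2

Apply $t$ coordinatewise, so that $t(Z)$ is one of $k^q$ cells. Each cell contains $O(\mu)$ rare records on average. We show that these are too few for any weighting to balance the products of the fields $V$.

For $J=(j_1,\ldots,j_r)\in\{1,\ldots,D\}^r$, put $V_J=\prod_gV_{gj_g}$. Define
$$Q_J(y)=\sum_{i:\,t(Z_i)=y}V_{iJ},\qquad T=D^{-r}\sum_JQ_J(t(Z))\,V_J .$$
Then $PT=0$. Also put
$$\kappa_{ii'}=D^{-r}\sum_JV_{iJ}V_{i'J}=\prod_{g=1}^r\Big(D^{-1}\sum_jV_{igj}V_{i'gj}\Big).$$

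Let $\mathcal G$ be the event that, for all $J$, $y$ and $i$,
$$|Q_J(y)|\le C\sqrt{\mu\log n},\qquad\Big|\sum_{i'\ne i:\,t(Z_{i'})=y}\kappa_{ii'}\Big|\le\frac12 .$$
We claim that $\Pr(\mathcal G^c)=O(1/n)$.

The variable $Q_J(y)$ is a sum of independent centred terms bounded by one, with total variance at most $C\mu$. Bernstein's inequality and a union bound handle the first condition.

For the second, condition on record $i$, which we may take to be rare. The terms are independent and centred. Term $i'$ vanishes unless record $i'$ is rare and lies in cell $y$, which has probability at most $C\mu/n$. In that case it is a product of $r$ independent averages of $D$ fair signs. For each fixed integer $m\ge1$, the inequalities of Khintchine and Rosenthal bound the $2m$th moment of the sum by
$$C_m\{(\mu D^{-r})^m+\mu D^{-rm}\}\le C_m'n^{-\eta m}.$$
Taking $m$ large and using a union bound proves the claim.

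Each $V_J$ is a signed sum of $2^r$ products of $r$ bits. So $1_{\mathcal G}T$ is a test of size $C\sqrt{\mu\log n}$. By (12) and (8),
$$E\{1_{\mathcal G}T(Z',F_I)\}\le C\delta\sqrt{\mu\log n}=o(1/M).$$

On the other hand, $T(Z',F_I)=\sum_{i':\,t(Z_{i'})=t(Z')}\kappa_{Ii'}$. This is zero if $R_I=0$, and $\kappa_{II}=1$ if $R_I=1$. On $\mathcal G$, therefore,
$$T(Z',F_I)\ge R_I\big[1\{t(Z')=t(Z_I)\}-\tfrac12\big].$$
By Lemma 5.4, the same expectation is at least $\{1/2-o(1)\}/M$. This contradiction disproves (9). ∎

### 5.5. Proof of Theorem 4.3

**The encoding.** Index the coordinates of $Z$ as $Z_{gj}$, with $g\le q$ and $j\le D$. Draw $(H_1,\ldots,H_q)$ uniformly from the binary vectors with parity $R$. Any $q-1$ of these bits are jointly independent of $Z$ and the fields (F1)–(F3). Add fields $H_{gj}=H_g$, signed like the others.

Store each bit $b$ as a measurement $(2b+U)/3$. For the bit holding $H_{gj}$, take $U=Z_{gj}$. For every other bit, draw $U$ independently from $\omega$. Pad the record with independent variables of density $\omega$.

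Consider any $q$ coordinates. There are three cases.

- If none carries a variable $Z_{gj}$, their density is a mixture of products of the functions $3\omega(3x-2b)$.
- If the fields they involve include copies of all $q$ bits $H_g$, then no other field is involved. Their bits are independent of $Z$, and the density is again such a mixture.
- Otherwise, the $H$ fields involved are jointly independent of $Z$ and the other fields. At most $q-1=\rho$ other fields are involved, because some coordinate holds an $H$ field. By Lemma 5.2, the conditional probability of each bit pattern given $Z$ has bounded derivatives. The density is a sum of the same products, multiplied by these probabilities averaged over the unobserved coordinates of $Z$.

Thus the law belongs to $\mathcal P$.

Decode a coordinate $x$ as $b=1\{x>1/2\}$. Where appropriate, obtain $Z'_{gj}$ by clipping $3x-2b$ to $[0,1]$. Under (9), a given bit coordinate falls in $(1/3,2/3)$ with probability at most $n^{-\eta}\delta$. Outside that interval, the sampler's finite precision does not affect the decoded bit. The tests in Section 5.3 use at most $\max(2,\rho+1)=q$ coordinates per term. Hence Lemmas 5.3 and 5.4 hold with the same proofs.

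**The final test.** Let $p_a=\Pr\{t(Z_{11})=a\}\le C/k$. For $y\in\{1,\ldots,k\}^{qD}$, put
$$\xi_{ig}(y)=D^{-1}\sum_{j=1}^D\big[1\{t(Z_{igj})=y_{gj}\}-p_{y_{gj}}\big]\in[-C/k,\,1].$$
On the fields of genuine records, define
$$T=R\sum_{i=1}^nR_i\prod_{g=1}^q\xi_{ig}(t(Z)).$$

Expanding the product writes $T$ as an average over $(j_1,\ldots,j_q)$. In each term, read $R$ as the parity of $H_{1j_1},\ldots,H_{qj_q}$. That term then involves only $q$ coordinates. Each of its values is a sum of independent centred variables bounded by one, with total variance at most $C\mu$. By Bernstein's inequality, all these values are at most $C\sqrt{\mu\log n}$ in absolute value, except with probability $n^{-2}$.

We also claim that, except with probability $n^{-2}$,
$$\sum_{i'\ne i}R_{i'}\prod_g\xi_{i'g}(y)\ge-\tfrac12\qquad\text{for all }i\text{ and }y.\tag{14}$$

Fix $y$ and one record, and drop their indices. The $\xi_g$ are independent and centred, with $E\xi_g^2\le C/(kD)$. Put $Y_g=D\min(k\xi_g^2,|\xi_g|)$. Bernstein's inequality gives $\Pr(Y_g>x)\le2e^{-cx}$.

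If $\prod_g\xi_g<0$, some factor has absolute value at most $C/k$. Since $q\ge2$, the absolute value of the product is then at most $\min(x^2,Cx/k)$, where $x=\max_g|\xi_g|$. With $\theta=D\log^2n$ and $a=C\log^2n/k$, it follows that
$$\Big(-\theta\prod_g\xi_g\Big)_+\le a\sum_gY_g .$$
Also, because $k$ is a positive power of $n$,
$$E(\xi_g^2e^{aY_g})\le e\,E\xi_g^2+E(e^{aY_g};\,Y_g>1/a)\le C/(kD).$$

Using $e^x\le1+x+x^2e^{x_+}$ and the independence of $R$ and $Z$, we obtain
$$E\exp\Big(-\theta R\prod_g\xi_g\Big)\le1+\frac{C\theta^2}{M(kD)^q}.$$
So, for given $i$ and $y$, the inequality in (14) fails with probability at most $\exp(-\theta/2+C\theta^2\mu D^{-q})$. By (8), $\theta\mu D^{-q}\to0$, and this probability is at most $e^{-\theta/4}$ for large $n$. There are $\exp\{O(D\log n)\}$ pairs $(i,y)$, which proves (14).

Let $\mathcal G$ be the event on which both uniform bounds hold. We have $E(PT)=0$ and $|T|\le n$, so $E(1_{\mathcal G}PT)=O(1/n)$. By (12) and (8),
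$$E\{1_{\mathcal G}T(Z',F_I)\}=o(1/M).$$

For numbers in $[-1,1]$, $\prod_g\xi_g\ge1-\sum_g(1-\xi_g)$. On $\mathcal G$, therefore, (14) gives
$$T(Z',F_I)\ge R_I\Big[\frac12-\frac Ck-\frac1D\sum_{g,j}1\{t(Z'_{gj})\ne t(Z_{Igj})\}\Big].$$
By Lemma 5.4, the same expectation is at least $\{1/2-o(1)\}/M$. This contradiction disproves (9). ∎

## 6. CONCLUSION

A reweighting stage between binning and smoothing turns separate marginal estimates into one joint distribution, in polynomial time. It at most doubles their worst error and adds a term of order $\Delta_n$. If one-way functions exist, the resulting exponent is the best available to any quick joint estimator in the mixed-data setting of Theorem 4.2.

The lower bounds are asymptotic and concern the worst case. They determine exponents, not logarithmic factors, and they use the fact that only the marginals being estimated are assumed smooth. For purely continuous data at intermediate $\alpha$, the optimal exponent lies between $\nu(q\alpha)$ and $\nu((q-1)\alpha)$, and we have not determined it exactly.
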